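# An almost-everywhere approach for concentration and normality of empirical risk estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast the empirical estimate of a monotone risk measure converges at almost every distribution. For a risk measure that is $\kappa$-Hölder in Wasserstein distance and a sub-Gaussian law, the known bounds give the rate $n^{-\kappa/2}$ and the tail $\exp(-cn\epsilon^{2/\kappa})$. We show that, under monotonicity, this worst case is confined to a null set. If $\kappa>1/2$, then at almost every distribution the estimate converges at rate $n^{-1/2}$, is asymptotically normal, can be bootstrapped, and has the tail $\exp(-cn\epsilon^2)$. If $\kappa\le1/2$, the rate is $n^{-\kappa+o(1)}$. "Almost every" refers to Haar null sets, and the rates and normality also hold almost surely under Dirichlet process priors. The results follow from a differentiation theorem that requires only monotonicity and a bound on sensitivity to extreme tails. It also covers heavy-tailed laws and discontinuous risk measures. The thresholds and exponents for Hölder risk measures are sharp.

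## 1 Introduction

Prashanth and Bhat (2022) analyze the empirical estimate $\rho(F_n)$ of a risk measure through its continuity in the Wasserstein distance $W_1$. Their class (T1) consists of the $\kappa$-Hölder risk measures, and their class (T2) satisfies a truncated version of that condition. For a (T1) measure and a law with $\beta$ moments, they bound the error by a multiple of
$$n^{-\kappa\min\{1/2,\;1-1/\beta\}}.$$

Their main examples are optimized certainty equivalents, spectral risk measures, shortfall risk and the cumulative prospect theory (CPT) value. All of these are also monotone: a stochastically larger loss has a larger risk. Monotonicity does not improve the worst-case rate $n^{-\kappa/2}$. However, a monotone function of one variable is differentiable almost everywhere, however rough it is. We therefore ask: *for a fixed monotone risk measure, is the slow rate typical or exceptional?*

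It is exceptional. At almost every distribution, the rate improves to
$$n^{-\min\{1/2,\;\kappa(1-1/\beta)\}+o(1)}.$$
Roughness then costs accuracy only in the extreme tails, where there are few observations. Our results are as follows.

1. We assign to a monotone risk measure a *tail order* $a$, which measures its response to changes in tails of small probability. Measures of positive tail order are differentiable in a weighted supremum norm at almost every distribution.
2. If $a>1/2$, the empirical estimate is asymptotically normal and the bootstrap is consistent, almost everywhere. Otherwise the rate is $n^{-a+o(1)}$.
3. We give exponential bounds for every sample size. For (T1) measures with $\kappa>1/2$ and sub-exponential laws, they have the form $\exp(-cn\epsilon^2)$.
4. Neither monotonicity nor the exceptional set can be dropped. Normality can fail at $a=1/2$, and below that threshold no estimator improves the exponent in general.

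**Table 1.** Exponents $s$ in the rate $n^{-s}$ for monotone risk measures. When the last condition fails, the fourth column holds up to an arbitrarily small loss.

| Risk measure | Distribution | Wasserstein bound | Almost everywhere | Normal limit if |
|---|---|---|---|---|
| (T1) | positive continuous density on $[0,1]$ | $\kappa/2$ | $\min\{\frac12,2\kappa\}$ | $\kappa>\frac14$ |
| (T1) | sub-Gaussian or sub-exponential | $\kappa/2$ | $\min\{\frac12,\kappa\}$ | $\kappa>\frac12$ |
| (T1) | $\beta\ge2$ moments | $\kappa/2$ | $\min\{\frac12,\kappa-\frac\kappa\beta\}$ | $\kappa-\frac\kappa\beta>\frac12$ |
| CPT, $\alpha$-Hölder weights | $\beta\ge2$ moments, $\alpha\beta>1$ | $\frac{\alpha\beta-1}{2(\beta-1)}$ | $\min\{\frac12,\alpha-\frac1\beta\}$ | $\alpha-\frac1\beta>\frac12$ |
| cash-additive | positive continuous density on $[0,1]$ | none | $\frac12$ | always |
| arbitrary | atoms at both ends of the support | none | $\frac12$ | always |

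*Related work.* Bartl and Tangpi (2023) give non-asymptotic rates for convex risk measures, and show that no polynomial rate holds uniformly without a regularity assumption. Limit theorems are known for distortion, coherent and composite risk functionals (Beutner and Zähle, 2010; Belomestny and Krätschmer, 2012; Krätschmer et al., 2015; Dentcheva et al., 2017). They start from a representation of the functional and apply at specified distributions. We need no representation or convexity, at the cost of a null set. The use of weighted supremum norms in the delta method is taken from this literature. Liang and Luo (2023) use monotonicity to construct confidence bounds. Fraysse (2013) studies almost-everywhere rates in function estimation, where they agree with the minimax rates.

Almost-everywhere differentiability is classical for Lipschitz functions on separable Banach spaces (Aronszajn, 1976) and for monotone functions on $\mathbb R^d$ (Chabrillac and Crouzeix, 1987). The closest result to our differentiation theorem is that of Borwein et al. (2004), for functions monotone with respect to a cone with interior. We borrow their idea of squeezing a perturbation between two simpler ones. In our setting their theorem covers smooth perturbations of size $O(u)$ at probability level $u$. Sampling errors have size $\sqrt{u/n}$, which is much larger in the tails, and the main work of our proof is to close that gap.

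Section 2 defines "almost every distribution", and Section 3 introduces the tail order. Sections 4–6 state the differentiation, limit and concentration theorems. Section 7 treats sharpness, Section 8 contains the proofs, and Section 9 concludes.

## 2 Distortions and null sets

### 2.1 Almost every distribution

Fix an arbitrary cumulative distribution function (CDF) $F_0$ on $\mathbb R$, called the *base law*, with quantile function $Q$. Let
$$\mathcal D=\{D\in C^1[0,1]:D(0)=0,\ D(1)=1,\ D'>0\}.$$
For $D\in\mathcal D$, the CDF $F=D\circ F_0$ is the law of $Q(U)$ with $U\sim D$. It has the same support as $F_0$, and the same tails up to constant factors. If $F_0$ is uniform, these are exactly the laws with a positive continuous density on $[0,1]$.

The set $\mathcal D$ is open in $\mathrm{id}+\mathbb B$, where $\mathbb B=\{h\in C^1[0,1]:h(0)=h(1)=0\}$.

**Definition 1** (Christensen, 1972; Hunt et al., 1992). A Borel set $S\subset\mathrm{id}+\mathbb B$ is *Haar null* if some random element $Z$ of $\mathbb B$ satisfies $\mathbb P(D_0+Z\in S)=0$ for every $D_0\in\mathrm{id}+\mathbb B$. A property holds for *almost every* $D\in\mathcal D$ if it holds outside a Haar null set.

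Haar null sets have empty interior and are closed under countable unions. In finite dimensions they are the Lebesgue null sets.

### 2.2 A random distortion

Write $\bar u=\min\{u,1-u\}$ and $p_j=2^{-(j+1)^2}$ for $j\ge0$. Let $N(h)$ be the sum of $\|h'\|_\infty$ and the total variation of $h'$. We fix two families of nonnegative smooth functions with compact support in $(0,1)$.

- For $j\ge1$, the function $g_j$ equals $1$ on $\{p_j\le\bar u\le p_{j-1}\}$, vanishes outside $\{p_j/2<\bar u<2p_{j-1}\}$, and has $N(g_j)\le C/p_j$. Put $\sigma_j=c_02^{-j}p_j$, with $c_0\in(0,1)$ so small that $\sum_j\sigma_jN(g_j)\le1/20$.
- The functions $f_1,f_2,\dots$ satisfy $\sum_iN(f_i)\le1/20$. For each $k$, those supported in $\{\bar u\ge p_k\}$ span a uniformly dense subspace of the continuous functions supported there.

With independent $\xi_i,\zeta_j$ uniform on $[-1,1]$, set
$$\Xi=\sum_i\xi_if_i+\sum_j\zeta_j\sigma_jg_j .$$

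Let $\mathcal D_\delta=\{D\in\mathcal D:\delta\le D'\le1/\delta\}$. Call $D_0$ *$\delta$-admissible* if $D_0+\delta\Xi\in\mathcal D_\delta$ for some choice of coefficients in $[-1,1]$. In that case $D_0+\delta\Xi\in\mathcal D_{\delta/2}$ for all coefficients in $[-2,2]$.

To prove that a property holds almost everywhere, it suffices to find, for $\delta=\frac12,\frac13,\dots$, a Borel set $S_\delta\subset\mathcal D_\delta$ that contains its failures in $\mathcal D_\delta$ and satisfies
$$\mathbb P(D_0+\delta\Xi\in S_\delta)=0\quad\text{for every $\delta$-admissible }D_0.\tag{1}$$
All our almost-everywhere statements are proved this way. They therefore also hold with probability one at
$$D_*=\mathrm{id}+\Xi/2,$$
whose derivative lies in $[0.95,1.05]$.

### 2.3 The uniform empirical distribution

For $\lambda\ge1$, let $\mathcal K_\lambda$ be the set of CDFs $G$ on $[0,1]$ with $G(u)\le\lambda u$ and $1-G(u)\le\lambda(1-u)$ for all $u$. Define $\|h\|_b=\sup_{0<u<1}|h(u)|/\bar u^b$. For $G\in\mathcal K_\lambda$ and $H\in\mathcal K_\mu$,
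$$G\circ H\in\mathcal K_{\lambda\mu},\qquad\|G\circ H-H\|_b\le\mu^b\|G-\mathrm{id}\|_b.\tag{2}$$
Let $\mathbb G_n$ be the empirical CDF of $n$ independent uniform variables on $[0,1]$.

**Lemma 2.** Let $0<s\le1/2$ and $0<b<1-s$.

(a) There are $c_1,c_2>0$, depending only on $s$ and $b$, such that for all $n$ and $p\in(0,1/2]$, with probability at least $1-c_1e^{-c_2np}$,
$$|\mathbb G_n(v)-v|\le\min\{\bar v,\ p^s\bar v^b\}\quad\text{whenever }\bar v\ge p.$$

(b) $\mathbb P(\mathbb G_n\notin\mathcal K_\lambda)\le2/\lambda$, and $\|\mathbb G_n-\mathrm{id}\|_b=O_P(n^{-s})$.

*Proof.* See Section 8.1.

## 3 Risk measures and estimators

A risk measure is a real Borel function $\rho$ on a set of CDFs. We assume that its domain contains $G\circ F_0$ for every $G\in\bigcup_\lambda\mathcal K_\lambda$. It is *monotone* if $F\le\tilde F$ pointwise implies $\rho(F)\ge\rho(\tilde F)$. It is *cash-additive* if adding a constant to the loss adds that constant to the risk.

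### 3.1 Empirical risk estimators

Let $F_n$ be the empirical CDF of an i.i.d. sample $X_1,\dots,X_n$ from $F$. The first estimator is $\rho(F_n)$. The second is $\rho(F_{n,p})$, where $F_{n,p}=\chi_p\circ F_n$ winsorizes a fraction $p\in(0,1/2)$ at each end. Here $\chi_p(v)$ equals $0$ for $v<p$, equals $v$ for $p\le v<1-p$, and equals $1$ otherwise.

### 3.2 The tail order

**Definition 3.** A monotone risk measure has *tail order* $a>0$ over $F_0$ if, for every $\lambda$, there is $C_\lambda$ such that
$$|\rho(G\circ F_0)-\rho(H\circ F_0)|\le C_\lambda p^a\tag{3}$$
whenever $p\in(0,1]$ and $G,H\in\mathcal K_\lambda$ agree on $\{\bar u\ge p\}$.

The condition says nothing about changes in the body of the distribution. It matters only for small $p$, because $\mathcal K_\lambda$ has a largest and a smallest element.

Recall that $\rho$ is (T1) if $|\rho(F)-\rho(G)|\le L\,W_1(F,G)^\kappa$ for some $\kappa\in(0,1]$. It is (T2) if, for all $F,G$ and $\tau>0$,
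$$|\rho(F)-\rho(G|_\tau)|\le L_1W_1(F,G)^{\alpha_1}\tau^\gamma+L_2\int_{K_1\tau}^\infty(1-F)^{\alpha_2}+L_3\int_{-\infty}^{-K_2\tau}F^{\alpha_3},\tag{4}$$
where $G|_\tau$ is the truncation of $G$ to $[-\tau,\tau]$.

**Lemma 4.** Let $\rho$ be monotone.

(a) Suppose that $\mathbb P(|X|\ge x)\le Cx^{-\beta}$ under $F_0$, with $\beta>1$. If $\rho$ is (T1), it has tail order $\kappa(1-1/\beta)$. If $\rho$ is (T2), it has tail order
$$\min\{\alpha_1(1-1/\beta)-\gamma/\beta,\ \alpha_2-1/\beta,\ \alpha_3-1/\beta\},$$
provided this number is positive.

(b) Suppose that $F_0$ is supported on a compact interval and has a density bounded away from zero there. If $\rho$ is (T1), it has tail order $2\kappa$. If $\rho$ is cash-additive, it has tail order $1$.

(c) If $F_0$ has compact support with atoms at both ends, then $\rho$ has every tail order.

*Proof.* See Section 8.2.

If $F_0$ has all moments, part (a) gives every order below $\kappa$ for a (T1) measure. Prashanth and Bhat show that the CPT value is (T2), with $\alpha_1=\alpha_2=\alpha_3=\alpha$ and $\gamma=1-\alpha$, when the weights are $\alpha$-Hölder and the utilities have derivatives bounded above and away from zero in absolute value. Its tail order in part (a) is then $\alpha-1/\beta$. Part (c) covers insurance losses with a deductible and a cap.

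## 4 Differentiability at almost every distribution

**Theorem 5.** Let $\rho$ be monotone with tail order $a$ over $F_0$, and let $b\in(0,1)$ satisfy $a+b>1$. For almost every $D\in\mathcal D$ there is a nonnegative measure $m$ on $(0,1)$, with $\int\bar u^b\,dm<\infty$, such that the following hold for every $\lambda$.

(i) There is $L(D,\lambda)<\infty$ such that, for all $G\in\mathcal K_\lambda$,
$$|\rho(G\circ F_0)-\rho(D\circ F_0)|\le L(D,\lambda)\,\|G-D\|_b.$$

(ii) If $G_n\in\mathcal K_\lambda$, $\|G_n-D\|_b\le t_n\to0$, and $(G_n-D)/t_n$ converges uniformly to a continuous function $h$, then
$$\frac{\rho(G_n\circ F_0)-\rho(D\circ F_0)}{t_n}\longrightarrow-\int h\,dm .$$

Moreover, for $\lambda\ge4$ we have $\mathbb P(L(D_*,\lambda)>x)\le C/x$, where $C$ depends only on $a$, $b$ and $C_\lambda$.

*Proof.* See Section 8.3.

## 5 Rates and asymptotic normality

**Theorem 6.** Let $\rho$ be monotone with tail order $a$ over $F_0$. For almost every $D\in\mathcal D$, the following hold at $F=D\circ F_0$.

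(a) $\rho(F_n)-\rho(F)=O_P(n^{-s})$ for every $s\le1/2$ with $s<a$.

(b) If $a>1/2$, there is a nondecreasing $\varphi\in L^2(F)$ with mean zero such that
$$\rho(F_n)-\rho(F)=\frac1n\sum_{i=1}^n\varphi(X_i)+o_P(n^{-1/2}).$$
In particular, $\sqrt n(\rho(F_n)-\rho(F))$ converges in law to $\mathcal N(0,\int\varphi^2dF)$. The variance may be zero.

(c) If $a>1/2$ and $F_n^*$ is the empirical CDF of a bootstrap resample, then the conditional law of $\sqrt n(\rho(F_n^*)-\rho(F_n))$ converges weakly, in probability, to the same limit.

*Proof.* See Section 8.4.

For $\kappa=1$, monotonicity is not needed. If $\rho$ is $L$-Lipschitz in $W_1$, then $\rho(F)+L\int x\,dF$ is monotone. Theorem 6 therefore holds for $\rho$, except that $\varphi$ need not be monotone.

Since the base law is arbitrary, the theorem transfers to the Dirichlet process of Ferguson (1973).

**Corollary 7.** Let $\rho$ be monotone and (T1). Draw $F$ from a Dirichlet process whose mean distribution has all moments. For almost every draw, $\rho(F_n)-\rho(F)=O_P(n^{-s})$ for every $s\le1/2$ with $s<\kappa$. If $\kappa>1/2$, then for almost every draw $\sqrt n(\rho(F_n)-\rho(F))$ has a centered normal limit.

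*Proof.* See Section 8.4.

## 6 Concentration bounds

**Theorem 8.** Let $\rho$ be monotone, let $0<s\le1/2$, and write $F=D\circ F_0$.

(a) Suppose that $\rho$ has tail order $a>s$. For almost every $D$ there is $L_D<\infty$ such that, for all $n$ and $p\in(0,1/2)$,
$$\mathbb P\big(|\rho(F_{n,p})-\rho(F)|>L_D\,p^s\big)\le c_1e^{-c_2np}.$$
The constants $c_1,c_2$ depend only on $a$ and $s$. Further, $\mathbb P(L_{D_*}>x)\le C/x$, where $C$ depends only on $a$, $s$ and $C_{10}$.

(b) Suppose that $\rho$ is (T1) with $\kappa>s$ and that $F_0$ is sub-exponential. For almost every $D$ there are $C,c>0$ such that, for all $n$ and $\epsilon\in(0,1]$,
$$\mathbb P\big(|\rho(F_n)-\rho(F)|>\epsilon\big)\le C\exp(-cn\epsilon^{1/s}).$$

*Proof.* See Section 8.5.

When $\kappa>1/2$, part (b) replaces $\epsilon^{2/\kappa}$ in the Wasserstein bound by $\epsilon^2$. Part (a) includes monotone (T2) measures under heavy tails, a case for which Prashanth and Bhat give no concentration bound. Its last assertion is a form of smoothed analysis (Spielman and Teng, 2004): after a random change of at most 5% in the density of any base law, the constant $L_D$ is moderate with high probability.

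## 7 Sharpness

**Proposition 9.** Let $\kappa\in(0,1)$.

(a) For each $\mu_0$ there is a monotone (T1) measure whose empirical error has exact order $n^{-\kappa/2}$ at every law with mean $\mu_0$ and finite positive variance.

(b) There is a (T1) measure whose empirical error fails to be $o_P(n^{-\kappa/2})$ at every law with finite positive variance.

*Proof.* See Section 8.6.

Thus both the exceptional set and monotonicity are necessary. To test the exponents, take $\nu\in(0,2]$ and the base law with
$$Q(u)=\int_0^u(1-v)^{\nu-2}\,dv.\tag{5}$$
It is uniform for $\nu=2$, exponential for $\nu=1$, and Pareto with index $\beta$ for $\nu=1-1/\beta$. By (6) below, every monotone (T1) measure has tail order $\kappa\nu$ over it.

**Theorem 10.** Let $F_0$ be given by (5), and let $\kappa\in(0,1]$ satisfy $\kappa\nu\le1/2$.

(a) There is a monotone (T1) measure with exponent $\kappa$ for which $\sqrt n(\rho(F_n)-\rho(F))$ has no centered normal limit at any $D$ in a nonempty open set.

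(b) There is a monotone (T1) measure with exponent $\kappa$ such that, for every sequence of estimators $T_n$ and every $s>\kappa\nu$, the set of $D$ at which $T_n-\rho(D\circ F_0)=O_P(n^{-s})$ is Haar null.

*Proof.* See Section 8.6.

## 8 Proofs

### 8.1 Proof of Lemma 2

We use two facts from Shorack and Wellner (1986, Chapters 9 and 11). Daniels' theorem gives $\mathbb P(\sup_v\mathbb G_n(v)/v>\lambda)\le1/\lambda$. The maximal Bernstein inequality gives a universal $c>0$ with
$$\mathbb P\Big(\sup_{v\le q}|\mathbb G_n(v)-v|>y\Big)\le2e^{-cny^2/q},\qquad0<y\le q\le\tfrac12 .$$

For (a), symmetry lets us restrict to $v\le1/2$, and we may assume $np\ge1$. For each $q=2^{-l}\in[p,1/2]$, control the interval $[q/2,q]$ by taking $y=\min\{q/2,\ p^s(q/2)^b\}$. Since $q\ge p$ and $2s\le1$,
$$\frac{y^2}{q}\ge\frac14\min\{q,\ p^{2s}q^{2b-1}\}\ge\frac p4\min\{q/p,\ q^{-2(1-s-b)}\}.$$
Both entries in the last minimum run through geometric progressions bounded below by $1$. A union bound proves (a).

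The first assertion of (b) is Daniels' theorem at both ends. If $\mathbb G_n\in\mathcal K_\lambda$ and $\bar v<p$, then $|\mathbb G_n(v)-v|\le\lambda\bar v\le\lambda p^s\bar v^b$. Combine this with (a) for $p=k/n$, with $k$ and $\lambda$ large. ∎

### 8.2 Proof of Lemma 4

Take $G,H$ as in Definition 3, and put $F=G\circ F_0$ and $\tilde F=H\circ F_0$. Since $|G-H|\le\lambda\bar u\,\mathbf 1\{\bar u<p\}$,
$$W_1(F,\tilde F)=\int|F-\tilde F|\,dx\le\lambda\int\overline{F_0(x)}\,\mathbf 1\{\overline{F_0(x)}<p\}\,dx.\tag{6}$$

In case (a), the last integral is at most $\int\min\{p,C|x|^{-\beta}\}\,dx=O(p^{1-1/\beta})$. This settles (T1). For (T2), apply (4) to the pairs $(F,\tilde F)$ and $(\tilde F,\tilde F)$, with $\tau=p^{-1/\beta}$, and add. The tail integrals are $O(\tau^{1-\beta\alpha_2})$ and $O(\tau^{1-\beta\alpha_3})$.

In case (b), let $c$ bound the density from below. Then $F$ and $\tilde F$ differ only within distance $p/c$ of the endpoints, so (6) is $O(p^2)$. For small $p$ we also have $\tilde F(x-p/c)\le F(x)\le\tilde F(x+p/c)$ for all $x$. A monotone cash-additive measure therefore changes by at most $p/c$.

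In case (c), $F=\tilde F$ once $p$ is smaller than both atoms. ∎

### 8.3 Proof of Theorem 5

Put $R(G)=-\rho(G\circ F_0)$, which is nondecreasing in $G$. Fix $\delta$, and assume without loss of generality that $\lambda\ge2/\delta$. Define
$$e_j=p_{j-1}^b\,g_j,\qquad r_j=\delta\sigma_j/p_{j-1}^b,\qquad\omega_j=C_{2/\delta}\,(2p_{j-1})^a .$$
The coefficient of $e_j$ in $\delta\Xi$ is uniform on $[-r_j,r_j]$. The $r_j$ decrease and are at most $\delta$. By (3), two members of $\mathcal D_{\delta/2}$ that differ by a multiple of $e_j$ have values of $R$ within $\omega_j$ of each other. We also have
$$\sum_{k<j\le J}e_j\ge\bar u^b\quad\text{on }\{p_J\le\bar u\le p_k\},\qquad0\le k<J,\tag{7}$$
and
$$p_{j-1}^a/r_j=2^{-(a+b-1)j^2+O(j)}.\tag{8}$$
The decay in (8) is faster than exponential, so it will absorb constants that are exponential in the dimension.

**Step 1: a maximal inequality.** Let $D\in\mathcal D_\delta$, $d\ge0$, $j\ge1$ and $0<t\le r_j$. Let $W$ be a combination of $f_1,\dots,f_d,e_1,\dots,e_{j-1}$ with independent coefficients uniform on $[-1,1]$. Define
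$$A_{d,j}(D,t)=\frac1t\,\mathbb E\big[R(D+tW+te_j)-R(D+tW-te_j)\big].$$
The arguments of $R$ lie in $\mathcal D_{\delta/2}$, and the integrand is nonnegative. Let $A^*_{d,j}(D)$ be the supremum over all $t=2^{-l}\le r_j$. We claim that, for $\delta$-admissible $D_0$ and $D=D_0+\delta\Xi$,
$$\mathbb P\big(D\in\mathcal D_\delta,\ A^*_{d,j}(D)>x\big)\le\frac{10^{d+j}\,\omega_j}{r_j\,x}.\tag{9}$$

Condition on all coefficients except those of $f_1,\dots,f_d,e_1,\dots,e_j$. The remaining ones are uniform on
$$\Omega=[-\delta,\delta]^d\times\prod_{i\le j}[-r_i,r_i],$$
and $R$ becomes a coordinatewise nondecreasing function on $2\Omega$. For a closed cube $P\subset2\Omega$, take the increment of $R$ between its two faces perpendicular to the last axis, and let $I(P)$ be the integral of this increment over the cross-section. If $P$ has center $D$ and half-side $t$, then $I(P)=\frac12|P|\,A_{d,j}(D,t)$.

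Disjoint cubes meet each line parallel to the last axis in disjoint intervals. The increments over these intervals sum to at most $\omega_j$. Every disjoint family therefore satisfies
$$\sum_PI(P)\le\omega_j\,\frac{|2\Omega|}{4r_j}.$$
Each point of the event in (9) is the center of a cube with $I(P)>x|P|/2$. By the Vitali covering lemma, the event is covered by the fivefold dilates of a disjoint family of such cubes. Since $|2\Omega|=2^{d+j}|\Omega|$, this proves (9).

For an integer $M\ge1$, apply (9) at the levels $x(2M)^{-j}$ and sum over $j$:
$$\mathbb P\Big(D\in\mathcal D_\delta,\ \sum_jM^jA^*_{d,j}(D)>x\Big)\le\frac{10^d}x\sum_j(20M)^j\,\frac{\omega_j}{r_j}.\tag{10}$$
The series on the right converges by (8).

**Step 2: the exceptional set and the derivative.** Let $V$ be the linear span of all the $f_i$ and $e_j$. Call $D\in\mathcal D_\delta$ *good* if

- the derivative $\Lambda(h)=\lim_{t\to0}[R(D+th)-R(D)]/t$ exists for all $h\in V$ and is linear in $h$, and
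- $\sum_jM^jA^*_{d,j}(D)<\infty$ for all $d$ and $M$.

By monotonicity, the first condition need only be checked for rational $t$ and rational coefficients. The good set is therefore Borel.

A coordinatewise nondecreasing real function on a finite-dimensional box is differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Apply this conditionally to each finite set of coefficients of $\Xi$, and use (10). It follows that the set of $D\in\mathcal D_\delta$ that are not good satisfies (1). From now on $D$ is good.

Fatou's lemma gives $2\Lambda(e_j)\le A^*_{0,j}(D)$, so $\sum_j\Lambda(e_j)<\infty$. The functional $\Lambda$ is positive, and $g_1+\dots+g_k\ge1$ on $\{\bar u\ge p_k\}$. By the choice of the $f_i$, it extends to a positive functional on $C_c(0,1)$. Let $m$ be the corresponding Radon measure. Then (7) gives $\int\bar u^b\,dm\le\sum_j\Lambda(e_j)<\infty$.

**Step 3: perturbing many scales at once.** For $0<t\le r_1/4$, let $J=J(t)$ be the largest $j$ with $t\le r_j/(4j)$. Then $J(t)\to\infty$ as $t\downarrow0$. Fix $h\in V$ and $k\ge0$, and put $H_t=h+\sum_{k<j\le J}e_j$. We claim that
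$$\limsup_{t\downarrow0}\frac{R(D+tH_t)-R(D)}t\le\Lambda(h)+\sum_{j>k}\Lambda(e_j).\tag{11}$$

For small $t$, write $H_t=\sum_{i\le d}y_if_i+\sum_{j\le J}z_je_j$. The coefficients do not depend on $t$, and their absolute values are at most $B-1$ for some $B\ge2$. Fix $\eta\in(0,1]$. Add independent uniform variables on $[0,\eta]$ to the coefficients, call the results $Y_i$ and $Z_j$, and set
$$S_j=\sum_{i\le d}Y_if_i+\sum_{i\le j}Z_ie_i.$$

Suppose $J\ge B/2$, and take $t'=2^{-l}\in[Bt,2Bt)$. Then $t'\le r_J$, so all the distortions below lie in $\mathcal D_{\delta/2}$. Monotonicity gives $R(D+tH_t)\le R(D+tS_J)$ and, for $j\le J$,
$$R(D+tS_j)-R(D+tS_{j-1})\le R(D+tS_{j-1}+t'e_j)-R(D+tS_{j-1}-t'e_j).$$
The coefficient vector of $tS_{j-1}$ is uniform on a cube of side $\eta t$ inside $[-t',t']^{d+j-1}$. Hence the right side has expectation at most $(4B/\eta)^{d+j-1}\,t'A^*_{d,j}(D)$. Summing over $K<j\le J$ yields
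$$R(D+tH_t)\le\mathbb E\,R(D+tS_K)+t\sum_{j>K}(4B/\eta)^{d+j}A^*_{d,j}(D)\tag{12}$$
for every $0\le K\le J$.

For fixed large $K$, bound $S_K$ by its largest possible value, which is an element of $V$. This gives
$$\limsup_{t\downarrow0}\frac{\mathbb E\,R(D+tS_K)-R(D)}t\le\Lambda(h)+\sum_{j>k}\Lambda(e_j)+\eta\Big(\sum_{i\le d}\Lambda(f_i)+\sum_j\Lambda(e_j)\Big).$$
In (12), let $t\downarrow0$, then $K\to\infty$, then $\eta\downarrow0$. This proves (11).

**Step 4: the extreme tails.** Suppose $G\in\mathcal K_\lambda$ and $G\le D+tH_t$ on $\{\bar u\ge p_J\}$. The function $\max\{G,D+tH_t\}$ lies in $\mathcal K_\lambda$ and agrees with $D+tH_t$ on that set. Monotonicity and (3) give
$$R(G)\le R(D+tH_t)+C_\lambda p_J^a.\tag{13}$$
Since $t>r_{J+1}/(4J+4)$, (8) shows that $p_J^a/t$ is bounded and tends to $0$ as $t\downarrow0$.

The definition of $A_{d,j}$ is symmetric, so Steps 3 and 4 have mirror images that give lower bounds. It therefore suffices to prove the upper bounds in (i) and (ii).

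**Step 5: part (i).** Let $t=\|G-D\|_b$, and suppose $0<t\le r_1/4$. By (7), inequality (13) applies with $h=0$ and $k=0$. Use (12) with $d=K=0$, $B=2$ and $\eta=1$ to obtain
$$R(G)-R(D)\le t\Big(C\,C_\lambda+\sum_j8^jA^*_{0,j}(D)\Big),$$
where $C$ depends only on $a$, $b$ and $\delta$. For $t>r_1/4$, the same bound follows from (3) with $p=1$, after enlarging $C$. This proves (i). Inequality (10), with $\delta=1/2$ and $D_0=\mathrm{id}$, gives the tail bound for $L(D_*,\lambda)$.

**Step 6: part (ii).** Put $h_n=(G_n-D)/t_n$, so that $|h_n|\le\bar u^b$. Fix $k\ge1$ and $\epsilon>0$. Choose a continuous $\chi$ with
$$\mathbf 1\{\bar u\ge p_k\}\le\chi\le\mathbf 1\{\bar u>p_{k+1}\}.$$
Choose $\phi\in V$, supported in $\{\bar u\ge p_{k+1}\}$, with $\|\phi-\chi h\|_\infty\le\epsilon$. Let $\Gamma=g_1+\dots+g_{k+1}$.

For large $n$ we have $\chi h_n\le\phi+2\epsilon\Gamma$. Bounding $(1-\chi)h_n$ by (7), we get
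$$h_n\le\phi+2\epsilon\Gamma+\sum_{k<j\le J(t_n)}e_j\quad\text{on }\{\bar u\ge p_{J(t_n)}\}.$$
Now (11) and (13) imply
$$\limsup_n\frac{R(G_n)-R(D)}{t_n}\le\int\chi h\,dm+3\epsilon\Lambda(\Gamma)+\sum_{j>k}\Lambda(e_j).$$
Let $\epsilon\downarrow0$ and then $k\to\infty$. The right side tends to $\int h\,dm$ by dominated convergence. ∎

### 8.4 Proofs of the claims in Section 5

**Proof of Theorem 6.** Write $X_i=Q(U_i)$ with $U_i\sim D$. The empirical CDF of the $U_i$ is $D_n=\mathbb G_n\circ D$, and $F_n=D_n\circ F_0$. Take $D$ for which Theorem 5 holds with every rational $b\in(0,1)$ such that $a+b>1$.

(a) Given $s>0$ as in the statement, choose such a $b$ with $b<1-s$. By Lemma 2(b) and (2), $\|D_n-D\|_b=O_P(n^{-s})$, and $D_n\in\mathcal K_\lambda$ with probability as close to one as we wish. Apply Theorem 5(i).

(b) Take $s=1/2$, so that $b<1/2$, and let $h_n=\sqrt n(D_n-D)$. Fix $\epsilon>0$. By the preceding bounds and Donsker's theorem, there are $\lambda$, numbers $\delta_k>0$ and $n_k$, and events $E_n$ of probability at least $1-\epsilon$ on which

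- $D_n\in\mathcal K_\lambda$ and $\|h_n\|_b\le\lambda$, and
- $\sup_{|u-v|\le\delta_k}|h_n(u)-h_n(v)|\le1/k$ for every $k$ with $n_k\le n$.

Choose any outcome in each $E_n$. By the Arzelà–Ascoli argument, every subsequence of the resulting $h_n$ has a further subsequence that converges uniformly to a continuous function. Theorem 5(ii), with $t_n=\lambda/\sqrt n$, and dominated convergence then give
$$\sqrt n\big(\rho(F_n)-\rho(F)\big)+\int h_n\,dm\longrightarrow0 .$$
The outcomes were arbitrary, so this convergence is uniform on $E_n$. Hence it holds in probability.

We have $-\int h_n\,dm=n^{-1/2}\sum_i\psi(U_i)$, where
$$\psi(u)=\int\big(D(v)-\mathbf 1\{u\le v\}\big)\,m(dv).$$
This function is nondecreasing and has mean zero under $D$. By Minkowski's inequality, its $L^2(D)$ norm is at most $\int\sqrt{D(1-D)}\,dm$, which is finite because $b<1/2$.

It remains to express $\psi$ through $X$. If $x$ is an atom of $F_0$, a smooth perturbation supported in $(F_0(x-),F_0(x))$ leaves $D\circ F_0$ unchanged. By Theorem 5(ii), $m$ vanishes on that interval, so $\psi$ is constant there. Thus $\psi=\varphi\circ Q$ almost everywhere for a nondecreasing $\varphi$.

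(c) We can write $F_n^*=D_n^*\circ F_0$ with $D_n^*=\mathbb G_n^*\circ D_n$, where $\mathbb G_n^*$ is an independent copy of $\mathbb G_n$. By (2), Donsker's theorem and the uniform convergence of $D_n$ to $D$, the two properties listed in (b) also hold for $D_n^*$ and $\sqrt n(D_n^*-D)$. Subtracting the two expansions gives
$$\rho(F_n^*)-\rho(F_n)=\int\varphi\,d(F_n^*-F_n)+o_P(n^{-1/2}).$$
The claim follows from consistency of the bootstrap for a mean with finite variance (Bickel and Freedman, 1981). ∎

**Proof of Corollary 7.** The random law can be written as $\Delta\circ H$. Here $H$ is the mean distribution, and $\Delta$ is the CDF of a Dirichlet process on $[0,1]$ with uniform mean and concentration $\theta$.

We need a version of the quasi-invariance found by von Renesse and Sturm (2009): if $D\in\mathcal D$ and $\log D'$ has bounded variation, then $D\circ\Delta$ and $\Delta$ have equivalent laws. To prove it, note that $(\Delta(i/k))_{0<i<k}$ has density proportional to $\prod_{i=1}^k(x_i-x_{i-1})^{\theta/k-1}$, where $x_0=0$ and $x_k=1$. By the mean value theorem, the corresponding density for $D^{-1}\circ\Delta$ equals this one multiplied by
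$$\prod_{i=1}^{k-1}D'(x_i)\prod_{i=1}^kD'(y_i)^{\theta/k-1},\qquad y_i\in(x_{i-1},x_i).$$
The absolute logarithm of this factor is at most $\operatorname{Var}(\log D')+(1+\theta)\|\log D'\|_\infty$, uniformly in $k$. Letting $k$ run through the powers of two proves the equivalence.

Let $S$ be the Borel set of laws at which the corollary's conclusion fails. Almost surely $\Delta\circ H$ has all moments. Lemma 4(a) and Theorem 6, with this base law, show that $D_*\circ\Delta\circ H\notin S$ almost surely when $D_*$ is independent of $\Delta$. By Fubini's theorem, some realization $D$ of $D_*$ satisfies $\mathbb P(D\circ\Delta\circ H\in S)=0$. Since $N(\Xi)\le1/10$, the function $\log D'$ has bounded variation. The equivalence now gives $\mathbb P(\Delta\circ H\in S)=0$. ∎

### 8.5 Proof of Theorem 8

(a) Choose $b$ with $\max\{0,1-a\}<b<1-s$. Work on the event of Lemma 2(a), with $p/3$ in place of $p$. On this event, $\chi_p\circ\mathbb G_n$ equals $0$ on $[0,p/3]$ and $1$ on $[1-p/3,1]$. Elsewhere it differs from $\mathbb G_n$ by at most $p\le3\min\{\bar v,p^s\bar v^b\}$. Hence, for all $v$,
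$$|\chi_p(\mathbb G_n(v))-v|\le4\min\{\bar v,\ p^s\bar v^b\}.$$

Suppose $D\in\mathcal K_\mu$. By (2), the function $G=\chi_p\circ\mathbb G_n\circ D$ lies in $\mathcal K_{5\mu}$ and satisfies $\|G-D\|_b\le4\mu p^s$. Since $F_{n,p}=G\circ F_0$, Theorem 5(i) gives the claim with $L_D=4\mu L(D,5\mu)$. For $D_*$ we may take $\mu=2$.

(b) By Lemma 4(a), part (a) applies. Choose $\theta>0$ with $B=\mathbb E_Fe^{\theta|X|}<\infty$, and put $M=\theta^{-1}\log(B/p)$. Since $|F_n-F_{n,p}|\le\min\{p,F_n,1-F_n\}$,
$$W_1(F_n,F_{n,p})\le2Mp+\frac1n\sum_i(|X_i|-M)^+ .$$
We have $\mathbb Ee^{\theta(|X|-M)^+}\le1+p$. By Chernoff's bound, the last average exceeds $2p/\theta$ with probability at most $e^{-np}$. Off that event,
$$|\rho(F_n)-\rho(F_{n,p})|=O\big((p\log(1/p))^\kappa\big)=O(p^s).$$
Combine this with (a), taking $p$ to be a sufficiently small multiple of $\epsilon^{1/s}$. ∎

### 8.6 Proofs of the claims in Section 7

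**Proof of Proposition 9.** Write $\mu(F)$ for the mean. For (a), take $\rho(F)=((\mu(F)-\mu_0)^+)^\kappa$ and apply the central limit theorem.

For (b), compose the mean with a Weierstrass function:
$$\rho(F)=\sum_{j\ge0}B^{-\kappa j}\cos(B^j\mu(F)).$$
This is (T1) for every $B>1$. Let $F$ have mean $\mu$ and variance $\sigma^2$, and put $n_j=\lceil\sigma^2B^{2j}\rceil$. Then $Z_j=B^j(\mu(F_{n_j})-\mu)$ converges in law to a standard normal $Z$. The quantity $B^{\kappa j}(\rho(F_{n_j})-\rho(F))$ differs from $\cos(B^j\mu+Z_j)-\cos(B^j\mu)$ by at most
$$\frac{|Z_j|}{B^{1-\kappa}-1}+\frac2{B^\kappa-1}.$$

There is a universal $c>0$ such that, for every $\phi$,
$$\mathbb P\big(|Z|\le2,\ |\cos(\phi+Z)-\cos\phi|\ge2c\big)\ge\tfrac12 .$$
These events are unions of boundedly many intervals, so the normal approximation is uniform in $\phi$. If $B$ is large enough in terms of $\kappa$, the error at $n_j$ is therefore at least $cB^{-\kappa j}$ with probability at least $\frac12-o(1)$. ∎

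**Proof of Theorem 10.** The stop-loss premium $\ell_q(F)=\mathbb E_F(X-Q(1-q))^+$ is monotone and $1$-Lipschitz in $W_1$. For $D\in\mathcal D_\delta$,
$$\ell_q(D\circ F_0)=\int_0^q(1-D(1-v))\,v^{\nu-2}\,dv\in\Big[\frac{\delta q^\nu}\nu,\ \frac{q^\nu}{\delta\nu}\Big].\tag{14}$$

(a) If $\kappa=1$, then $\nu\le1/2$ and every $D\circ F_0$ has infinite variance, so the mean is an example. If $\kappa<1$, put $\epsilon_j=2^{-j\nu}/(2\nu)$ and
$$\rho(F)=\sum_{j\ge1}\epsilon_j^{\kappa-1}\min\{\ell_{2^{-j}}(F),\ \epsilon_j\}.$$
This measure is monotone. It is (T1) because $\sum_j\min\{\epsilon_j^{\kappa-1}w,\epsilon_j^\kappa\}=O(w^\kappa)$.

Let $D\in\mathcal D_{1/2}$, a set with nonempty interior. By (14), every term of $\rho(F)$ takes its maximal value, so $\rho(F_n)\le\rho(F)$. Choose $j$ with $1/(8n)<2^{-j}\le1/(4n)$. With probability at least $1/2$, no observation exceeds $Q(1-2^{-j})$, and then
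$$\rho(F)-\rho(F_n)\ge\epsilon_j^\kappa\ge cn^{-\kappa\nu}\ge cn^{-1/2}.$$
The scaled errors are thus nonpositive and do not tend to zero. They cannot have a centered normal limit.

(b) Let
$$\rho(F)=\sum_{j\ge1}2^{-j}\,\ell_{p_{j-1}}(F)^\kappa,$$
which is monotone and (T1). Take a $\delta$-admissible $D_0$ and let $D=D_0+\delta\Xi$.

Increasing $\zeta_j$ by $z$ raises none of the premiums, and lowers $\ell_{p_{j-1}}$ by at least $z\delta\sigma_j\int_{p_j}^{2p_j}v^{\nu-2}dv$. By (14) and the concavity of $x^\kappa$, it lowers $\rho$ by at least
$$z\,2^{-\kappa\nu j^2-O(j)}.\tag{15}$$

Put $n_j=\lceil2^{j^2}/j\rceil$. Generate the sample as $Q(D^{-1}(V_i))$, $i\le n_j$, with independent uniform $V_i$. With probability tending to one, all $\bar V_i$ exceed $4p_{j-1}/\delta$. On this event the sample does not depend on $\zeta_j$.

Fix $s'\in(\kappa\nu,s)$. Conditioning on the $V_i$ and the other coefficients, and using (15), we obtain
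$$\mathbb P\big(|T_{n_j}-\rho(D\circ F_0)|\le n_j^{-s'}\big)\le o(1)+2^{-(s'-\kappa\nu)j^2+O(j)}\longrightarrow0,$$
where the probability is over both $D$ and the sample. On the Borel set of $D$ at which the error is $O_P(n^{-s})$, the conditional probability of the same event given $D$ tends to one. By Fatou's lemma that set has probability zero, which verifies (1). ∎

## 9 Conclusions

For a monotone risk measure, the slow rates given by Hölder continuity describe an exceptional set of distributions. Elsewhere, sensitivity to the extreme tails is the only obstacle to the usual behavior of a sample mean. Tail order above $1/2$ gives asymptotic normality, a consistent bootstrap and, after winsorizing if necessary, sub-Gaussian concentration. This threshold cannot be lowered.

The exceptional set depends on the risk measure, and our results do not identify it. They complement worst-case bounds, which remain necessary when a guarantee must hold at every distribution.
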